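# Budgeted Online Kernel Ridge Regression: The Optimal Dictionary Size for Adversarial Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel forecasters compare each new input with the earlier ones, so their memory grows with the data stream. Nyström methods keep only a small dictionary of inputs, but it has been unknown how small the dictionary can be without harming the regret. This paper answers the question for the squared loss under the standard capacity condition with exponent $\gamma$, where the optimal regret after $T$ rounds has order $d_T=T^{\gamma/(1+\gamma)}$. We develop a budgeted kernel ridge regression forecaster (BudKRR) and prove matching lower bounds. A dictionary of order $d_T^2$ is necessary and sufficient against adaptive adversaries. Against oblivious adversaries, order $d_T^{3/2}$ is sufficient, and it is necessary up to one logarithmic factor. The best previous guarantee required $d_T^{2/(1-\gamma)}$ inputs, which is more than the whole stream when $\gamma>\sqrt2-1$. We also determine the regret for every smaller budget. The exponent $3/2$ persists in batch learning from independent samples once the model may be misspecified.

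## 1. Introduction

Many prediction tasks arrive as streams in which each forecast is due before the next observation. Kernel methods suit such tasks because they compete with a rich class of functions without any stochastic model of the data (Vovk, 2001; Azoury and Warmuth, 2001; Gammerman et al., 2004). Their drawback is that they keep every input they have seen.

The usual remedy is to store a dictionary of at most $m$ inputs and to represent the estimator by its coefficients on the corresponding basis. In well-specified batch regression, a dictionary about as large as the effective dimension preserves the optimal rate (Rudi et al., 2015).

For adversarial streams the known requirement is much larger. If the effective dimension at scale $\lambda$ is at most $(T/\lambda)^\gamma$, then the optimal regret and the relevant effective dimension both have order
$$d_T:=T^{\gamma/(1+\gamma)}.$$
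Up to logarithms, Jézéquel et al. (2019) reach this regret with $d_T^{2/(1-\gamma)}$ stored inputs, or with $d_T^2$ if all inputs are disclosed before the first round. This leaves open whether the gap to $d_T$ comes from the sequential arrival of the inputs, from the labels, or from the analysis.

**Problem 1.** *How many inputs must an online kernel forecaster store to attain the optimal regret, and what regret is attainable with fewer?*

We solve Problem 1 by splitting each feature vector into its projection on a growing basis and a residual. Ridge regression handles the projections. The residuals are either discarded or handled by a correction computed from a uniform subsample of the past. Our contributions are the following.

- *Methodology.* BudKRR stores an input with probability proportional to its squared distance from the current basis. It needs no leverage scores and no restarts. Each round takes at most $m+1$ kernel evaluations and $O(m^2)$ operations.

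- *Regret bounds.* We obtain the bounds in the table below, with no logarithmic factors. For oblivious streams they improve even on what was known with all inputs disclosed in advance.

- *Optimality.* We prove matching lower bounds for all learners that access a new input through its kernel values with stored inputs. The match is up to constants in the first and third rows, and up to a power of $\log T$ in the second.

| Stream | Minimax regret with budget $m$ | Budget for regret $O(d_T)$ |
|---|---|---|
| Well specified | $d_T+Tm^{-1/\gamma}$ | $d_T$ |
| Oblivious | $d_T+Tm^{-2/(3\gamma)}$ | $d_T^{3/2}$ |
| Adaptive | $d_T+Tm^{-1/(2\gamma)}$ | $d_T^{2}$ |

Section 2 describes the model, the difficulties and earlier work. Section 3 presents BudKRR, Section 4 states the guarantees, and Section 5 concludes. All proofs are in the Appendix.

## 2. Challenges, Approach, and Related Work

Let $(\mathcal H_K,\|\cdot\|)$ be the reproducing kernel Hilbert space of a kernel $K$. For an input $x_t$, write $\phi_t=K(x_t,\cdot)$.

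A *learner with budget $m$* enters round $t$ with a dictionary $\mathcal D_{t-1}\subseteq\{1,\dots,t-1\}$ of size at most $m$. It observes $K(x_t,x_t)$ and $K(x_s,x_t)$ for $s\in\mathcal D_{t-1}$. It then forecasts $\hat y_t$, receives $y_t$, and chooses $\mathcal D_t\subseteq\mathcal D_{t-1}\cup\{t\}$. It may randomize, compute without limit, and remember every number it has seen. Its regret against $f\in\mathcal H_K$ is
$$\mathrm{Reg}(f)=\sum_{t=1}^T(y_t-\hat y_t)^2-\sum_{t=1}^T(y_t-f(x_t))^2 .$$

We distinguish three kinds of streams.

- In an *adaptive* stream, $x_t$ and $y_t$ may depend on everything that precedes them, including the dictionary and the learner's past coins.
- An *oblivious* stream is an arbitrary sequence fixed before the first round.
- A *well-specified* stream is an adaptive stream in which $y_t$ has conditional mean $f^*(x_t)$ given everything that precedes it, for a fixed $f^*$ with $\|f^*\|\le1$.

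The *expected regret* $\mathcal R$ is $E\sup_{\|f\|\le1}\mathrm{Reg}(f)$ for the first two kinds and $E\,\mathrm{Reg}(f^*)$ for the third.

### 2.1 Challenges and road map

The first challenge is that the basis changes over time. Earlier analyses pay for each change, and so lose a power of $m$. We never re-express a past input. It keeps the projection $u_t$ and the residual $r_t$ that it received on arrival. Under our sampling rule, the expected squared residual in any direction is charged to the growth of the basis in that direction. Bessel's inequality bounds the total growth, however often the basis changes.

The second challenge is that small residuals can be correlated with the labels. A comparator then gains an amount that is linear, rather than quadratic, in their size. Informally, a dictionary of size $m$ leaves residual variance $\mu=m^{-1/\gamma}$ in each direction, and discarding it costs $\sqrt\mu$ per round.

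An unbiased sampled correction with gain $\eta$ lowers this cost to $1/\eta$ and adds variance $\eta^2\mu^2$. The best $\eta$ gives $\mu^{2/3}$ per round. The improvement requires labels that cannot react to the sampling error, which is why oblivious and adaptive streams differ.

### 2.2 Related work

Engel et al. (2004) add an input to the dictionary when its distance from the current span exceeds a threshold. Calandriello et al. (2017) combine leverage score sampling with restarted Newton steps. Li and Liao (2023) analyze the threshold rule. Under eigenvalue decay $j^{-p}$, which corresponds to $\gamma=1/p$, their second-order method has cost $o(T)$ per round for $p\ge10$.

The closest work is Jézéquel et al. (2019). For inputs that do not depend on the learner's coins, their regret is $\tilde O(d_T+Tm^{1/2-1/(2\gamma)})$. It improves to $\tilde O(d_T+Tm^{-1/(2\gamma)})$ when the inputs are known beforehand.

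Lower bounds for budgeted learners without a capacity condition appear in Dekel et al. (2008) and Li and Liao (2022). Our bound against an adversary who sees the dictionary is a rescaling of the orthogonal-input example of Dekel et al. Cesa-Bianchi et al. (2015) prove batch lower bounds under limited access to the kernel matrix. Our bounds for independent inputs with misspecified labels use a different construction.

Several ingredients of the algorithm have precedents.

- Sampling by squared residual is due to Deshpande et al. (2006). Bhaskara et al. (2019) use it online, and Chen et al. (2025) analyze it for kernel matrices.
- Keeping a negative quadratic term in a regret bound is the theme of van der Hoeven et al. (2022).
- Unbiased sampling of support vectors appears in Zhao et al. (2012).
- Treating a low-rank part exactly and sampling the remainder is the principle behind the trace estimator of Meyer et al. (2021).

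## 3. Budgeted Kernel Ridge Regression

The dictionary of BudKRR consists of a set of pivots $S_t$ and a uniform subsample $W_t$. Let $P_t$ be the orthogonal projection onto $\mathrm{span}\{\phi_s:s\in S_t\}$, and let $\mathrm{clip}$ denote truncation to $[-1,1]$.

**Algorithm 1 (BudKRR).** *Input:* a budget $m$ and parameters $\alpha,\lambda>0$ and $q\in[0,1]$. Set $S_0=W_0=\varnothing$. In round $t$:

1. *Basis update.* Put $z_t=(I-P_{t-1})\phi_t$ and $\pi_t=\min\{1,\|z_t\|^2/\alpha\}$. Draw $\xi_t\sim\mathrm{Bernoulli}(\pi_t)$, and make $t$ a pivot if $\xi_t=1$. Set
$$u_t=P_t\phi_t,\qquad r_t=\phi_t-u_t=(1-\xi_t)z_t .$$

2. *Ridge forecast.* Set $p_t=\mathrm{clip}\langle w_t,u_t\rangle$, where
$$w_t=\arg\min_w\Big\{\sum_{s<t}(2y_s-p_s-\langle w,u_s\rangle)^2+\lambda\|w\|^2\Big\}.$$

3. *Correction.* With $e_s=y_s-p_s$, forecast
$$\hat y_t=\mathrm{clip}\Big(p_t+\frac1{q\lambda}\sum_{s\in W_{t-1}}e_s\langle\phi_s,r_t\rangle\Big).$$
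If $q=0$, forecast $\hat y_t=p_t$.

4. *Subsampling.* Receive $y_t$. Add $t$ to the subsample with probability $q$, independently of everything else.

5. *Overflow.* If $|S_t|+|W_t|>m$, keep the previous dictionary and forecast $0$ in all later rounds.

Step 2 regresses on the reflected labels $2y_s-p_s$. This produces a negative quadratic term in the regret bound, which absorbs the interaction between projections and residuals. Steps 1 and 2 never use the correction, so its sampling error does not feed back into them.

The algorithm fits the model of Section 2. A Cholesky factor of the pivots' Gram matrix gives $\|z_t\|$, the Gram–Schmidt coordinates of $u_t$, and an expansion $u_t=\sum_{i\in S_t}a_i\phi_i$. Step 2 is recursive least squares in those coordinates. Step 3 uses
$$\langle\phi_s,r_t\rangle=K(x_s,x_t)-\sum_{i\in S_t}a_iK(x_s,x_i).$$
Each value $K(x_s,x_i)$ was observed when the later of the two inputs arrived. A round therefore takes $O(m^2)$ operations.

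## 4. Theoretical Verifications

We use two assumptions, both required to hold almost surely.

**Assumption 1.** $K(x_t,x_t)\le1$ and $|y_t|\le1$ for all $t$.

Let $\mathbb K=(K(x_s,x_t))_{s,t\le T}$, and let $\mathcal N(\lambda)=\mathrm{Tr}(\mathbb K(\mathbb K+\lambda I)^{-1})$ be its effective dimension.

**Assumption 2.** There are $\gamma\in(0,1]$ and $C_0\ge1$ such that $\mathcal N(\lambda)\le C_0(T/\lambda)^\gamma$ for all $\lambda>0$.

This is the capacity condition used by Jézéquel et al. (2019). For $\gamma=1$ it follows from Assumption 1. For $\gamma<1$ it holds when the $j$-th eigenvalue of $\mathbb K/T$ is $O(j^{-1/\gamma})$.

### 4.1 Regret of BudKRR

Put $\kappa=1$ for well-specified streams, $\kappa=2/3$ for oblivious streams, and $\kappa=1/2$ for adaptive streams.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $1\le m\le T$. Set $C_1=(104C_0/\gamma)^{1/\gamma}$ and*
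$$\alpha=C_1Tm^{-1/\gamma},\qquad \lambda=d_T+2C_1Tm^{-\kappa/\gamma}.$$
*Take $q=m/(4T)$ for oblivious streams and $q=0$ otherwise. Then BudKRR stores at most $m$ inputs and satisfies*
$$\mathcal R\le C_2\big(d_T+Tm^{-\kappa/\gamma}\big),$$
*where $C_2$ depends only on $C_0$ and $\gamma$.*

For adaptive streams, Theorem 1 removes the factor $\sqrt m$ from the earlier sequential bound, and it allows the inputs to depend on the learner's coins. For oblivious streams it also improves the exponent from $1/(2\gamma)$ to $2/(3\gamma)$.

### 4.2 Optimality of BudKRR

**Theorem 2.** *Let $\gamma\in(0,1]$ and $1\le m\le T$, and let $K$ be the linear kernel on the unit ball of $\ell^2$. There is $c>0$, depending only on $\gamma$, such that for every learner with budget $m$ the following streams exist. All of them satisfy Assumptions 1 and 2 with $C_0=1$.*

*(a) A well-specified stream with $\mathcal R\ge c\,(d_T+Tm^{-1/\gamma})$.*

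*(b) An oblivious stream with $\mathcal R\ge c\,(d_T+T(m\log 2T)^{-2/(3\gamma)})$.*

*(c) An adaptive stream with $\mathcal R\ge c\,(d_T+Tm^{-1/(2\gamma)})$.*

*(d) An adaptive stream with $\mathcal R\ge c\,T(m\log2T)^{-1/(2\gamma)}$, in which the inputs are i.i.d. and $y_t$ depends only on $x_t$ and $\hat y_t$.*

The proofs remain valid if each input is disclosed in full after its round and the dictionary may be any $m$ past inputs. They therefore cover every method that forecasts with a kernel expansion on $m$ past inputs, however its coefficients are computed from the past.

Part (d) shows that reacting to the forecasts already forces the adaptive exponent. Against a deterministic learner, the stream in (c) can be written down in advance. Randomization is thus necessary for the oblivious exponent.

**Corollary 3.** *Regret $O(d_T)$ is attained with budgets $\lceil d_T\rceil$, $\lceil d_T^{3/2}\rceil$ and $\lceil d_T^2\rceil$ on well-specified, oblivious and adaptive streams, respectively. It requires budgets $\Omega(d_T)$, $\Omega(d_T^{3/2}/\log2T)$ and $\Omega(d_T^2)$, respectively.*

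For example, at $\gamma=1/2$ the earlier sequential guarantee gives no saving over storing the whole stream. The three budgets above are then $T^{1/3}$, $T^{1/2}$ and $T^{2/3}$. At the optimal regret, the cost of BudKRR per round is $o(T)$ for $1/\gamma>2$ on oblivious streams and for $1/\gamma>3$ on adaptive streams.

The construction behind (b) is i.i.d., so it also applies to batch learning. Let $\rho$ be a distribution of $(x,y)$ obeying Assumption 1, with risk $\mathcal E(f)=E(y-f(x))^2$ and covariance operator $L_K=E[K(x,\cdot)\otimes K(x,\cdot)]$. Suppose that
$$\mathrm{Tr}(L_K(L_K+\lambda I)^{-1})\le C_0\lambda^{-\gamma}\quad\text{for all }\lambda>0.\tag{1}$$
An estimator $\hat f$ has *$m$ centers* if $\hat f(x)$ depends on $x$ only through $K(x,x)$ and the kernel values between $x$ and $m$ training inputs. These inputs may be selected using the whole sample.

**Corollary 4.** *Let $1\le m\le T$. Consider estimators with $m$ centers trained on $T$ independent samples. Their minimax value of $E\mathcal E(\hat f)-\inf_{\|f\|\le1}\mathcal E(f)$, over kernels and distributions satisfying (1), lies between constant multiples of*
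$$T^{-1/(1+\gamma)}+(m\log2T)^{-2/(3\gamma)}\qquad\text{and}\qquad T^{-1/(1+\gamma)}+m^{-2/(3\gamma)}.$$

Thus the batch principle that about $d_T$ centers suffice cannot be extended to arbitrary labels, whichever way the centers are selected from the sample.

## 5. Conclusion

The dictionary needed for optimal online kernel regression has size $d_T$, $d_T^{3/2}$ or $d_T^2$, according to how the labels are generated. Misspecification accounts for the first increase, and reaction to the forecasts accounts for the second. Sequential arrival of the inputs causes no increase by itself.

One logarithmic factor in the oblivious budget remains undetermined. Our regret bounds are in expectation, and the tuning uses $T$, $\gamma$ and $C_0$. The lower bounds concern access through kernel evaluations, so they do not exclude savings from explicit features of a particular kernel.

## Appendix: Proofs

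We first decompose the regret and estimate the residuals. We then prove the upper bound, the lower bounds and the corollaries.

Until the proof of Theorem 1, we study the *unrestricted run*, in which Step 5 is omitted. Only Assumption 1 is used there, and the $\phi_t$ may be any vectors in the unit ball of $\mathcal H_K$. Write
$$G(\lambda)=\log\det(I+\mathbb K/\lambda),\qquad \tau=\sum_{t}\|r_t\|^2,\qquad v_t=\sum_{s\le t}e_sr_s,\qquad \Sigma_t=\sum_{s\le t}\phi_s\otimes\phi_s .$$
Note that $|e_t|\le2$ and $\tau\le T$.

### A.1 Error decomposition

**Proposition 5.** *Let $B=16G(\lambda)+16\tau/\lambda$. In every run and for every $f\in\mathcal H_K$,*
$$\sum_te_t^2-\sum_t(y_t-f(x_t))^2\le\frac\lambda2\|f\|^2+B+2\langle f,v_T\rangle+\sum_t\langle f,r_t\rangle^2 .$$

The proof rests on the following property of Step 2.

**Lemma 6.** *For $f\in\mathcal H_K$, put $\delta_t=p_t-\langle f,u_t\rangle$. Then*
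$$\sum_t\big(-2e_t\delta_t-\tfrac12\delta_t^2\big)\le\frac\lambda2\|f\|^2+B .$$

*Proof.* Let $\tilde y_t=2y_t-p_t=p_t+2e_t$. The left side equals
$$\tfrac12\sum_t\big[(\tilde y_t-p_t)^2-(\tilde y_t-\langle f,u_t\rangle)^2\big].$$

Put $U_t=\sum_{s\le t}u_s\otimes u_s$ and $g_t=\langle u_t,(U_{t-1}+\lambda I)^{-1}u_t\rangle$. Completing the square shows that the $t$-th observation raises the minimum of the ridge objective by $(\tilde y_t-\langle w_t,u_t\rangle)^2/(1+g_t)$; see Zhdanov and Kalnishkan (2013). Hence
$$\sum_t\frac{(\tilde y_t-\langle w_t,u_t\rangle)^2}{1+g_t}\le\sum_t(\tilde y_t-\langle f,u_t\rangle)^2+\lambda\|f\|^2 .$$

If $\langle w_t,u_t\rangle>1$, then $p_t=1$ and $\tilde y_t\le1$. The case $\langle w_t,u_t\rangle<-1$ is symmetric. So $|\tilde y_t-p_t|\le|\tilde y_t-\langle w_t,u_t\rangle|$ in all cases. Since also $|\tilde y_t-p_t|\le4$,
$$\sum_t\big[(\tilde y_t-p_t)^2-(\tilde y_t-\langle f,u_t\rangle)^2\big]\le\lambda\|f\|^2+16\sum_t\frac{g_t}{1+g_t}.$$
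The last sum is at most $\sum_t\log(1+g_t)=\log\det(I+U_T/\lambda)$.

Finally, $U_T\preceq2\Sigma_T+2\sum_tr_t\otimes r_t$. Monotonicity and concavity of $\log\det$ give
$$\log\det(I+U_T/\lambda)\le\log\det(I+2\Sigma_T/\lambda)+2\tau/\lambda\le2G(\lambda)+2\tau/\lambda .\qquad\blacksquare$$

*Proof of Proposition 5.* Put $\beta_t=\langle f,r_t\rangle$, so that $y_t-f(x_t)=e_t+\delta_t-\beta_t$. Since $(\delta_t-\beta_t)^2\ge\delta_t^2/2-\beta_t^2$,
$$e_t^2-(e_t+\delta_t-\beta_t)^2\le-2e_t\delta_t-\tfrac12\delta_t^2+2e_t\beta_t+\beta_t^2 .$$
Sum over $t$ and apply Lemma 6. $\blacksquare$

### A.2 Residuals and the number of pivots

Let $\hat z_t=z_t/\|z_t\|$, with $\hat z_t=0$ if $z_t=0$. Step 1 has three consequences.

- **(F1)** $r_t\otimes r_t\preceq\alpha\pi_t\,\hat z_t\otimes\hat z_t$. Indeed, $r_t\ne0$ forces $\pi_t<1$ and $r_t=z_t$. In particular, $\|r_t\|^2\le\alpha\pi_t$.
- **(F2)** The vectors $\hat z_t$ with $\xi_t=1$ are orthonormal. Each of them is orthogonal to $r_s$ for all $s\ge t$, because it lies in the range of $P_s$.
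- **(F3)** For $s<t$, $\langle\phi_s,z_t\rangle=\langle r_s,z_t\rangle$, because $u_s$ lies in the range of $P_{t-1}$.

**Proposition 7.** *For every adaptive stream and every fixed $f\in\mathcal H_K$,*
$$E\sum_t\langle f,r_t\rangle^2\le\alpha\|f\|^2,\tag{2}$$
$$E\sum_t\langle v_{t-1},r_t\rangle^2\le\alpha E\|v_T\|^2,\tag{3}$$
$$E\sum_{s<t}\langle r_s,r_t\rangle^2\le\alpha E\tau,\tag{4}$$
$$E\|v_T\|^2\le24\alpha T.\tag{5}$$

*Proof.* Let $h$ be a bounded random vector determined before $\xi_t$ is drawn. By (F1),
$$E\langle h,r_t\rangle^2\le\alpha E[\pi_t\langle h,\hat z_t\rangle^2]=\alpha E[\xi_t\langle h,\hat z_t\rangle^2].$$

Taking $h=f$, summing over $t$ and using Bessel's inequality gives (2). Taking $h=r_s$ and summing first over $t>s$ and then over $s$ gives (4).

For (3), take $h=v_{t-1}$. By (F2), $\xi_t\langle v_{t-1},\hat z_t\rangle=\xi_t\langle v_T,\hat z_t\rangle$. Bessel's inequality therefore applies to the single vector $v_T$.

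For (5), use $2e_tx\le2\alpha e_t^2+x^2/(2\alpha)$ and $\|r_t\|^2\le\alpha$ to get
$$\|v_T\|^2=\sum_te_t^2\|r_t\|^2+2\sum_te_t\langle v_{t-1},r_t\rangle\le12\alpha T+\frac1{2\alpha}\sum_t\langle v_{t-1},r_t\rangle^2 .$$
Take expectations, insert (3) and rearrange. $\blacksquare$

**Proposition 8.** *For every adaptive stream and every $x>0$,*
$$P\big(|S_T|>26G(\alpha)+3x\big)\le2e^{-x}.$$
*Consequently, $E\tau\le\alpha E|S_T|\le\alpha(26\,EG(\alpha)+6)$.*

*Proof.* Put
$$h_t=\langle\phi_t,(\Sigma_{t-1}+\alpha I)^{-1}\phi_t\rangle,\qquad b_t=\langle\hat z_t,\Sigma_{t-1}\hat z_t\rangle/\alpha,\qquad \chi_t=\mathbf 1\{b_t\le4\}.$$
By the Cauchy–Schwarz inequality, $\|z_t\|^2=\langle\hat z_t,\phi_t\rangle^2\le\alpha(1+b_t)h_t$. Thus $\pi_t\le(1+b_t)\min\{1,h_t\}$. Since $\min\{1,h\}\le\frac32\log(1+h)$ and $\sum_t\log(1+h_t)=G(\alpha)$,
$$\sum_t\chi_t\pi_t\le\tfrac{15}2G(\alpha).\tag{6}$$

By (F3), $b_t=\alpha^{-1}\sum_{s<t}\langle r_s,\hat z_t\rangle^2$. Bessel's inequality and (F1) give $\sum_t\xi_tb_t\le\tau/\alpha\le\sum_t\pi_t$. Hence
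$$\sum_t(1-\chi_t)\xi_t\le\tfrac14\sum_t\pi_t.\tag{7}$$

If each $\theta_t$ is bounded and determined before $\xi_t$, then
$$E\exp\Big(\sum_t\big[\theta_t\xi_t-(e^{\theta_t}-1)\pi_t\big]\Big)\le1 .$$
Apply Markov's inequality with $\theta_t=\chi_t$ and with $\theta_t=-1$. With probability at least $1-2e^{-x}$,
$$\sum_t\chi_t\xi_t\le(e-1)\sum_t\chi_t\pi_t+x\qquad\text{and}\qquad \sum_t\pi_t\le2(|S_T|+x).$$
Together with (6) and (7), these give $|S_T|\le13G(\alpha)+x+(|S_T|+x)/2$. This proves the tail bound.

The second claim follows from $\tau\le\alpha\sum_t\pi_t$, the identity $E\sum_t\pi_t=E|S_T|$, and integration of the tail. $\blacksquare$

### A.3 Proof of Theorem 1

We first bound the regret for arbitrary parameters.

**Proposition 9.** *The unrestricted run satisfies the following bounds.*

*(a) For a well-specified stream and $q=0$, $\ \mathcal R\le\lambda/2+\alpha+EB$.*

*(b) For an oblivious stream, $q>0$, $\alpha\le\lambda/2$ and every $f\in\mathcal H_K$,*
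$$E\,\mathrm{Reg}(f)\le3\lambda\|f\|^2+EB+\Big(\frac4\lambda+\frac{4\alpha}{q\lambda^2}\Big)E\tau .$$

*(c) For an adaptive stream and $q=0$, $\ \mathcal R\le\lambda/2+EB+12\sqrt{\alpha T}$.*

*Proof.* (a) Define $\delta_t$ and $\beta_t$ with $f=f^*$. Given everything that precedes $y_t$, the mean of $e_t$ is $f^*(x_t)-p_t=\beta_t-\delta_t$. Therefore $\mathcal R=E\sum_t(\delta_t-\beta_t)^2$, and
$$E\big[-2e_t\delta_t-\tfrac12\delta_t^2\big]=E\big[\tfrac32\delta_t^2-2\beta_t\delta_t\big]\ge E\big[(\delta_t-\beta_t)^2-\beta_t^2\big].$$
Lemma 6 and (2) give the claim.

(b) The stream is fixed, so the variables $\xi_t,p_t,e_t,r_t$ are jointly independent of the coins of Step 4. Condition on all these variables. By (F3), the correction in Step 3 has mean $c_t=\langle v_{t-1},r_t\rangle/\lambda$ and variance at most $4(q\lambda^2)^{-1}\sum_{s<t}\langle r_s,r_t\rangle^2$. Clipping cannot increase the loss, so (4) gives
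$$E\sum_t(y_t-\hat y_t)^2\le E\sum_t(e_t-c_t)^2+\frac{4\alpha}{q\lambda^2}E\tau .$$

Expanding $\|v_T\|^2$ shows that $2\sum_te_tc_t\ge(\|v_T\|^2-4\tau)/\lambda$. By (3) and $\alpha\le\lambda/2$, we also have $E\sum_tc_t^2\le E\|v_T\|^2/(2\lambda)$. Hence
$$E\sum_t(e_t-c_t)^2\le E\sum_te_t^2-\frac{E\|v_T\|^2}{2\lambda}+\frac{4E\tau}\lambda .$$
Now apply Proposition 5, then (2), and then the inequality $2\langle f,v_T\rangle-\|v_T\|^2/(2\lambda)\le2\lambda\|f\|^2$. The coefficient of $\|f\|^2$ is $\lambda/2+\alpha+2\lambda\le3\lambda$.

(c) The operator norm of $\sum_tr_t\otimes r_t$ is at most its Hilbert–Schmidt norm. By (F1) and (4),
$$E\sup_{\|f\|\le1}\sum_t\langle f,r_t\rangle^2\le\Big(E\sum_{s,t}\langle r_s,r_t\rangle^2\Big)^{1/2}\le\sqrt{3\alpha E\tau}\le\sqrt{3\alpha T}.$$
By (5), $2E\|v_T\|\le2\sqrt{24\alpha T}$. Insert both bounds into Proposition 5. $\blacksquare$

*Proof of Theorem 1.* Assumption 2 gives, for every $s>0$,
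$$G(s)=\int_s^\infty\mathcal N(x)\frac{dx}x\le\frac{C_0}\gamma\Big(\frac Ts\Big)^\gamma.\tag{8}$$
With the chosen parameters, $\alpha\le\lambda/2$, $26G(\alpha)\le m/4$ and $G(\lambda)\le C_0d_T/\gamma$. Proposition 8 then gives $E\tau\le7\alpha m$.

Let $\theta=(1-\gamma)/\kappa$, which lies in $[1-\gamma,2]$. Then
$$\lambda^2\ge d_T^{2-\theta}(Tm^{-\kappa/\gamma})^\theta=T^{(\theta+2\gamma)/(1+\gamma)}m^{1-1/\gamma}\ge Tm^{1-1/\gamma}=\alpha m/C_1 .$$
It follows that $E\tau/\lambda\le7C_1\lambda$, and so $EB=O(\lambda)$.

If $\kappa=2/3$, then $\alpha^2T\le\lambda^3$, and
$$\frac{4\alpha E\tau}{q\lambda^2}\le\frac{112\,\alpha^2T}{\lambda^2}\le112\lambda .$$
If $\kappa=1/2$, then $\sqrt{\alpha T}\le\lambda$. On an oblivious stream the best comparator is nonrandom. Proposition 9 therefore bounds the expected regret of the unrestricted run by $O(\lambda)$ in all three cases.

It remains to account for Step 5. Couple the actual and unrestricted runs through the end of the first round with an overflow. After that round, continue the unrestricted run on the given sequence in the oblivious case, and on $\phi_t=0$, $y_t=0$ in the other two cases. This padding preserves well-specification. It also preserves Assumption 2, by eigenvalue interlacing.

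Proposition 8 gives $P(|S_T|>m/2)\le2e^{-m/12}$, and the Chernoff bound gives $P(|W_T|>m/2)\le e^{-m/12}$. Outside these events the two runs agree. On them, their regrets differ by at most $8T$. Step 5 thus adds at most $24Te^{-m/12}=O(Tm^{-1/\gamma})=O(\lambda)$. $\blacksquare$

### A.4 Proof of Theorem 2

All our constructions satisfy the assumptions for the same reason.

**Lemma 10.** *Let $\sigma_M^2=M^{1-1/\gamma}$. Any inputs in $\mathbb R^M$ of norm at most $\sigma_M$ satisfy $K(x_t,x_t)\le1$ and Assumption 2 with $C_0=1$. Any input distribution on this ball satisfies (1) with $C_0=1$.*

*Proof.* We have $\sigma_M\le1$ and
$$\mathcal N(\lambda)\le\min\{M,T\sigma_M^2/\lambda\}\le M^{1-\gamma}(T\sigma_M^2/\lambda)^\gamma=(T/\lambda)^\gamma .$$
The same computation applies to $L_K$. $\blacksquare$

Parts (b) and (d) hide a weak signal coordinate behind isotropic noise. Let $n=\lceil128\,m\log2T\rceil$ and $a,b>0$, and take
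$$x_t=(a\omega_t,\ b\vartheta_t)\in\mathbb R^{1+n}.\tag{9}$$
Here the $\omega_t$ are uniform signs, the $\vartheta_t$ are uniform on the unit sphere of $\mathbb R^n$, and all are independent.

**Proposition 11.** *Let $\bar\omega_t$ be the conditional mean of $\omega_t$ given all earlier inputs and labels, the learner's coins, and the kernel values observed in round $t$. Then*
$$E\bar\omega_t^2\le\frac{18\,nm\,a^4}{b^4}+\frac1{8T^3}.$$

We need two lemmas.

**Lemma 12.** *With probability at least $1-1/(8T^3)$, every set of at most $m$ of the vectors $\vartheta_1,\dots,\vartheta_T$ has Gram matrix $\succeq I/9$.*

*Proof.* The singular values of an $m\times n$ standard Gaussian matrix lie within $\sqrt m+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $x=\sqrt n/4$, and note that $\sqrt m\le\sqrt n/4$. The singular values then lie in $[\frac12\sqrt n,\frac32\sqrt n]$.

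Each row has norm at most $\frac32\sqrt n$. After the rows are normalized, the smallest singular value is therefore at least $1/3$. A union bound over sets of size $m$ gives failure probability at most $2T^m(2T)^{-4m}\le1/(8T^3)$. Smaller sets inherit the bound. $\blacksquare$

**Lemma 13.** *Let $\psi$ be the density of the first $k$ coordinates of a uniform point on the unit sphere of $\mathbb R^n$, where $1\le k<n-6$. For every $h\in\mathbb R^k$,*
$$\int\big(\sqrt{\psi(x-h)}-\sqrt{\psi(x+h)}\big)^2dx\le2n|h|^2 .$$

*Proof.* We have $\psi(x)\propto(1-|x|^2)_+^\nu$ with $\nu=(n-k-2)/2>2$, so $\sqrt\psi$ is continuously differentiable. Under $\psi$, the variable $1-|x|^2$ has the law $\mathrm{Beta}(\frac{n-k}2,\frac k2)$. Its reciprocal thus has mean $(n-2)/(2\nu)$. Integration by parts in $x_1$ gives
$$4\int(\partial_1\sqrt\psi)^2=4\nu^2E\frac{x_1^2}{(1-|x|^2)^2}=\frac{2\nu^2}{\nu-1}E\frac1{1-|x|^2}=\frac{\nu(n-2)}{\nu-1}\le2n .$$
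By rotation invariance, a shift by $2h$ moves $\sqrt\psi$ by at most $2|h|\,\|\partial_1\sqrt\psi\|_{L^2}$ in $L^2$. $\blacksquare$

*Proof of Proposition 11.* Condition on the past and on the learner's coins. This fixes the dictionary, of size $k\le m$. The value $K(x_t,x_t)=a^2+b^2$ is constant, so $\bar\omega_t=0$ if $k=0$.

Otherwise, let $\omega\in\{\pm1\}^k$ collect the stored signs. Let $\Theta$ have the stored $\vartheta_s$ as its rows, and put $\Gamma=\Theta\Theta^\top$. The learner observes
$$o=a^2\omega_t\,\omega+b^2\Theta\vartheta_t .$$

Suppose that $\Gamma\succeq I/9$. The matrix $\Gamma^{-1/2}\Theta$ has orthonormal rows. Given $\omega_t=\pm1$, the vector $b^{-2}\Gamma^{-1/2}o$ therefore has density $\psi_\pm=\psi(\cdot\mp h)$, where
$$h=a^2b^{-2}\Gamma^{-1/2}\omega,\qquad |h|^2\le9ma^4/b^4 .$$
By Lemma 13, the conditional second moment of $\bar\omega_t$ is
$$\frac12\int\frac{(\psi_+-\psi_-)^2}{\psi_++\psi_-}\le\int\big(\sqrt{\psi_+}-\sqrt{\psi_-}\big)^2\le\frac{18\,nm\,a^4}{b^4}.$$
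By Lemma 12, the event $\Gamma\not\succeq I/9$ contributes at most $1/(8T^3)$. $\blacksquare$

*Proof of Theorem 2.* Let $\mathbf e_j$ denote the standard basis vectors. It suffices to prove each term of a bound separately, since a maximum is at least half the sum. By averaging, it also suffices to exhibit a randomly drawn target or sequence.

**Part (a).** Fix $M$ and put $a=\sigma_M/\sqrt M=M^{-1/(2\gamma)}$. Draw $\omega\in\{\pm1\}^M$ uniformly, and let $f^*=\omega/\sqrt M$. Let $x_t=\sigma_M\varepsilon_t\mathbf e_{j_t}$, with independent uniform signs $\varepsilon_t$ and uniform indices $j_t$. Draw $y_t\in\{\pm1\}$ with mean $f^*(x_t)=a\varepsilon_t\omega_{j_t}$. The expected regret against $f^*$ is $\sum_tE(\hat y_t-f^*(x_t))^2$.

First take $M=2m$. With probability at least $1/2$, no stored input has index $j_t$. On this event the observed kernel values do not depend on $\varepsilon_t$, so the conditional squared error is at least $a^2$. The regret is at least $\frac12T(2m)^{-1/\gamma}$.

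Next take $M=\lceil4d_T\rceil$, so that $a\le1/2$ and $Ta^2/M=(d_T/M)^{(1+\gamma)/\gamma}\le1/16$. Fix $x_t$ and all coordinates of $\omega$ other than $\omega_{j_t}$. The two resulting laws of the past data have Kullback–Leibler divergence at most
$$\frac TM\,a\log\frac{1+a}{1-a}\le\frac{3Ta^2}M\le\frac3{16}.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Since $(\hat y-a)^2+(\hat y+a)^2\ge2a^2$, the average squared error is at least $a^2/2$. The regret is at least $Ta^2/2\ge\frac12\,5^{-1/\gamma}d_T$.

This last sequence does not depend on the learner, and $\|f^*\|=1$. It therefore also gives the term $d_T$ in (b) and (c).

**Part (b).** Use (9) with $M=n+1$, $b^2=\sigma_M^2/2$, $a^3=b^4/(36nm)$ and $y_t=\omega_t$. Then $a\le b$, so Lemma 10 applies. Moreover,
$$\frac{b^4}{nm}\ge\frac14M^{-2/\gamma}.\tag{10}$$
By Proposition 11, the learner's expected loss in round $t$ is at least
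$$1-E\bar\omega_t^2\ge1-\frac a2-\frac1{8T^3}.$$
The comparator $\mathbf e_1$ has loss $(1-a)^2\le1-a$. By (10), the expected regret is at least
$$\frac{Ta}2-\frac18\ge\frac T{12}M^{-2/(3\gamma)}-\frac18 .$$
The additive constant is absorbed by the bound of order $d_T\ge1$ already proved. Since $M=O(m\log2T)$, part (b) follows.

**Part (c).** Take $M=m+1$ and $a=M^{-1/(2\gamma)}$. In round $t$, choose an index $j\le M$ that no stored input uses. Draw a uniform sign $y_t$ and present $x_t=\sigma_My_t\mathbf e_j$.

The observed kernel values do not depend on $y_t$, so the learner's expected loss is at least $1$. The comparator $(1,\dots,1)/\sqrt M$ has loss $(1-a)^2\le1-a$. The regret is at least $T(m+1)^{-1/(2\gamma)}$.

**Part (d).** Use (9) with $M$ and $b$ as in part (b), and with $a^4=b^4/(144nm)$. Then $a\le\min\{b,1/4\}$, and Proposition 11 gives $E\bar\omega_t^2\le1/4$. Set
$$y_t=\tfrac12\big(\omega_t-\mathrm{sign}\,\hat y_t\big).$$
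Since $y_t\hat y_t\le0$, the learner's loss is at least $y_t^2$. The comparator $\mathbf e_1$ has loss $y_t^2-2ay_t\omega_t+a^2$, and
$$E[2y_t\omega_t]=1-E[\bar\omega_t\,\mathrm{sign}\,\hat y_t]\ge\tfrac12 .$$
The expected regret is therefore at least $T(a/2-a^2)\ge Ta/4$. By (10), this is at least $TM^{-1/(2\gamma)}/20$. $\blacksquare$

### A.5 Proofs of Corollaries 3 and 4

*Proof of Corollary 3.* We have $Tm^{-\kappa/\gamma}=d_T\,(d_T/m^{\kappa})^{1/\gamma}$. Both claims now follow from Theorems 1 and 2. $\blacksquare$

*Proof of Corollary 4.* For the lower bound, use the second construction of part (a) and the construction of part (b), with the test point as round $T+1$. Both satisfy (1) by Lemma 10. The per-round estimates use only that the dictionary is chosen among at most $T$ earlier inputs, so they apply unchanged. They give excess risks of at least a constant times $d_T/T=T^{-1/(1+\gamma)}$ and at least $M^{-2/(3\gamma)}/12-1/(8T^3)$, respectively. The first bound absorbs the negative term in the second.

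For the upper bound, run BudKRR on the sample with the oblivious tuning. Let $A$ be the identity plus a positive trace-class operator, and let $\phi=K(x,\cdot)$ for an independent input $x$. Then
$$E\det(A+\phi\otimes\phi/s)=\det(A)\big(1+\mathrm{Tr}(A^{-1}L_K)/s\big)\le\det(A+L_K/s).$$
Apply this to each of the $T$ inputs in turn, and integrate (1) as in (8). This gives
$$Ee^{G(s)}\le\det(I+TL_K/s)\le\exp\big(C_0\gamma^{-1}(T/s)^\gamma\big).$$

By Jensen's inequality, (8) holds in expectation. By Markov's inequality, $P(26G(\alpha)>3m/8)\le e^{-m/208}$. Proposition 8 with $x=m/24$ and the Chernoff bound for $|W_T|$ then show that an overflow has probability at most $4e^{-m/208}$.

Apply Proposition 9(b) conditionally on the sample, and repeat the estimates in the proof of Theorem 1. For every fixed $f$ with $\|f\|\le1$,
$$E\,\mathrm{Reg}(f)=O\big(d_T+Tm^{-2/(3\gamma)}\big).$$

Let $\hat f_t(x)$ be the forecast that round $t$ would give on input $x$, averaged over $\xi_t$, and put $\hat f=T^{-1}\sum_t\hat f_t$. BudKRR never removes a stored input, so $\hat f$ has $m$ centers. By convexity of the loss and independence of the samples, $E\mathcal E(\hat f)-\mathcal E(f)\le E\,\mathrm{Reg}(f)/T$. This proves the upper bound. $\blacksquare$
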